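\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\title{Random Porcupine Neural Networks:\\ A Sharp Threshold for All Local Optima to Be Global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are trained by local search, so it matters whether their local optima are global. Feizi, Javadi, Zhang and Tse studied this question for Porcupine Neural Networks (PNNs), two-layer relu networks whose weight vectors are confined to $r$ fixed lines in $\R^d$. They proved that a local optimum is global if $d$ independent lines carry neurons of both signs. We give guarantees for all local optima, with no condition on signs. Suppose the lines are random and the linear part of the teacher network has relative size $\kappa\gg\log d/\sqrt d$. The landscape then has a sharp threshold at $r_c=(\pi-1)\sqrt{2d/\pi}/\kappa$. Just below $r_c$, exponentially many regions contain bad local optima. From just above $r_c$ up to $\exp(c\kappa^2d)$ lines, every local optimum is global, even with one neuron per line. For small $\kappa$, the exponent $\kappa^2d$ is optimal. For arbitrary teachers, we show that the expected excess loss of the worst local optimum tends to zero as $r\to\infty$, uniformly in the dimension $d\ge2$.
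\end{abstract}

\section{Introduction}
The loss of a neural network is not convex, and local search may stop at a \emph{bad} local optimum, that is, one which is not global. Such points exist even for two-layer relu networks with Gaussian inputs and infinitely many samples \cite{safran}. Feizi, Javadi, Zhang and Tse \cite{pnn} proposed to simplify the landscape by restricting each weight vector to one of $r$ fixed lines in $\R^d$. They called the resulting model a Porcupine Neural Network (PNN).

Call a line \emph{mixed} if it carries neurons pointing in both directions. The main theorem of \cite{pnn} (Theorems 7 and 9 of the arXiv version) says that a local optimum with $d$ mixed lines is global. Most sign patterns have this property when there are many lines and several neurons on each. However, the hypothesis concerns the point at which the search stops, and that point need not have a typical sign pattern. The hypothesis also cannot hold when $r<d$ or when each line has one neuron.

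In this paper, we ask when \emph{all} local optima of a PNN are global. For random lines, the answer depends on the number
\[
\kappa=\frac{\|\sum_j w_j^*\|}{\sum_j\|w_j^*\|}\in[0,1],
\]
where the $w_j^*$ are the weights of the teacher network that generates the data. Our main result, Theorem \ref{thm:main}, shows that for $\kappa\gg\log d/\sqrt d$ the bad local optima disappear at
\begin{equation}\label{eq:rc}
r_c=(\pi-1)\sqrt{\frac2\pi}\;\frac{\sqrt d}{\kappa}\approx1.709\,\frac{\sqrt d}{\kappa}
\end{equation}
lines, and stay absent up to $\exp(c\kappa^2d)$ lines. The constant in \eqref{eq:rc} is sharp, and for small $\kappa$ so is the order of the exponent. Inside this window no local optimum has even one mixed line. Thus every local optimum is global, although none of them satisfies the hypothesis of \cite{pnn}.

Outside the window, bad local optima can exist, but we show that they are nearly global. For every teacher, the worst local optimum of a random PNN has an expected excess loss that vanishes as $r\to\infty$, uniformly in $d\ge2$ and in the width of the teacher (Theorem \ref{thm:gap}). For fixed lines, we determine exactly how far a condition on signs can go (Theorem \ref{thm:sign}). We also show that enlarging any set of lines by a factor $O(\eps^{-2})$ makes all local optima $\eps$-optimal for all teachers at once (Theorem \ref{thm:planes}).

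The proofs start from one observation. At a local optimum, each line either admits no descent in either direction or satisfies an exact equation. One side of this equation is smooth in the direction of the line and, in high dimension, nearly constant. The other side is the absolute value of a linear function. We show that two such functions can rarely agree.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For functions of $x\sim\mathcal N(0,I_d)$, we put $\langle f,f'\rangle=\EE[f(x)f'(x)]$ and $\|f\|^2=\langle f,f\rangle$. We let $t_+=\max(t,0)$ and $\phi_u(x)=(u\cdot x)_+$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. ``With high probability'' means with probability tending to one. Throughout, $d\ge2$.

\section{Porcupine Neural Networks}
We use the model of \cite{pnn}. The output is generated by an unconstrained teacher of any finite width,
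\[
y=\sum_j\phi_{w_j^*}=\sum_jq_j^*\phi_{v_j},\qquad \|v_j\|=1,\quad q_j^*\ge0.
\]
By homogeneity we normalize $\sum_jq_j^*=1$. Put $w_0=\sum_jq_j^*v_j$. We call $\kappa=\|w_0\|$ the \emph{imbalance} of the teacher.

Let $u_1,\dots,u_r$ be unit vectors spanning distinct lines, and let $U=(u_1,\dots,u_r)$. A neuron-to-line mapping is a surjection $g:\{1,\dots,k\}\to\{1,\dots,r\}$. Neuron $j$ has weight vector $\omega_ju_{g(j)}$, and its sign is the sign of $\omega_j$. The PNN optimization is
\begin{equation}\label{eq:opt}
\min_{W=(\omega_1,\dots,\omega_k)\in\R^k}L(W)=\|h-y\|^2,\qquad h=\sum_{j=1}^k\phi_{\omega_ju_{g(j)}}.
\end{equation}
A \emph{region} is an open orthant of $\R^k$. A local optimum is any local minimum of \eqref{eq:opt}, including those at which some neurons vanish. Define
\[
p_i=\sum_{g(j)=i}\omega_j,\qquad q_i=\sum_{g(j)=i}|\omega_j|,\qquad z=Up-w_0,
\]
and let $f_q(x)=\sum_iq_i|u_i\cdot x|$ and $f^*(x)=\sum_jq_j^*|v_j\cdot x|$. Splitting $h-y$ into odd and even parts gives the decomposition of \cite{pnn},
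\begin{equation}\label{eq:split}
4L(W)=\|z\|^2+\|f_q-f^*\|^2 .
\end{equation}

Let $h^\star$ be the projection of $y$ on the convex cone generated by the $2r$ functions $\phi_{\pm u_i}$, and let $L^\star=\|h^\star-y\|^2$. The optimal value of \eqref{eq:opt} is at least $L^\star$, with equality if every line has two or more neurons. We measure the worst local optimum by
\[
\Gamma=\sup\{L(W)-L^\star:\ W\text{ is a local optimum for some neuron-to-line mapping}\}.
\]
If $\Gamma=0$, then all local optima are global, for every mapping.

\section{Related Work}
The closest work is reference \cite{pnn}, from which we take the model, the decomposition \eqref{eq:split} and the first-order condition for nonzero neurons. We are not aware of a later result on the PNN landscape that dispenses with its sign hypothesis. Section 7.2 of the arXiv version of \cite{pnn} gives loss bounds in the remaining regions when $w_0=0$. Those bounds do not show that the excess over the optimal loss vanishes for general teachers.

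For unconstrained networks with Gaussian inputs, reference \cite{safran} proves that bad local optima exist. Reference \cite{skip} constructs one that persists at every larger width. It also shows that a learned linear skip connection removes those with non-negative output weights when the teacher is positive and planar and the student is wide enough. That work and reference \cite{zhou} use the skip connection to eliminate the first term of \eqref{eq:split}. We have no skip connection, and in our setting a large linear part of the teacher is what makes the landscape benign.

Several works give weaker landscape guarantees in other settings. Reference \cite{karhadkar} shows that for a finite data set, most activation regions of a mildly overparameterized network have no bad differentiable local minima. Reference \cite{venturi} shows that spurious valleys of wide networks are confined to low risk levels, which does not bound the loss at every local minimum. Reference \cite{wang} identifies stationary points of regularized networks with solutions of subsampled convex programs; Lemma \ref{lem:local} below is in the same spirit.

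Our results compare local optima with $L^\star$, and do not say that $L^\star$ is small. Polynomially many random features have limited approximation power \cite{yehudai,ghorbani}. For this reason Theorem \ref{thm:gap} places no upper bound on $r$.

\section{Population Risk Landscapes of PNNs with Fixed Lines}
For unit vectors $u,v$, one has $4\langle\phi_u,\phi_v\rangle=u\cdot v+\psi(u\cdot v)$ \cite{cho,pnn}, where
\[
\psi(t)=\frac2\pi\left(\sqrt{1-t^2}+t\arcsin t\right).
\]
Given $W$, define an even function on the closed unit ball of $\R^d$ by
\[
G(a)=\sum_iq_i\psi(a\cdot u_i)-\sum_jq_j^*\psi(a\cdot v_j).
\]
For every unit vector $u$ we then have
\begin{equation}\label{eq:corr}
4\langle h-y,\phi_u\rangle=G(u)+u\cdot z .
\end{equation}

\begin{lemma}\label{lem:local}
A point $W$ is a local optimum if and only if, for every line $i$,
\begin{itemize}
\item[(i)] $G(u_i)+s\,u_i\cdot z=0$ whenever the line carries a nonzero neuron of sign $s$, and
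\item[(ii)] $G(u_i)\ge|u_i\cdot z|$ whenever the line carries a zero neuron.
\end{itemize}
At a local optimum, every line satisfies
\begin{equation}\label{eq:dich}
G(u_i)\ge|u_i\cdot z|\qquad\text{or}\qquad G(u_i)=-|u_i\cdot z|<0,
\end{equation}
and
\begin{equation}\label{eq:gap}
L(W)-L^\star\le\max_i\big(|u_i\cdot z|-G(u_i)\big)_+=2\max_i\big(-G(u_i)\big)_+ .
\end{equation}
\end{lemma}
\begin{proof}See Section \ref{pf:local}.\end{proof}

We call a line \emph{blocked} if the second case of \eqref{eq:dich} holds. All neurons on a blocked line are nonzero and have the same sign. The lemma also shows that a local optimum with one neuron per line \emph{lifts} to a local optimum for any mapping: divide each weight equally among the neurons of its line.

Part (a) of the next theorem is the result of \cite{pnn}, with the linear independence used in its proof made explicit. Part (b) is its converse.

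\begin{theorem}\label{thm:sign}
Let $V$ be the span of the mixed lines of $W$.
\begin{itemize}
\item[(a)] If $V$ contains all the lines and $W$ is a local optimum, then $W$ is global.
\item[(b)] Suppose that $V$ does not contain all the lines, that every line has at least two neurons, and that no neuron of $W$ is zero. Then $W$ is a bad local optimum for some (unnormalized) teacher that the PNN can represent exactly.
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{pf:sign}.\end{proof}

A statement about all regions must therefore restrict the teacher or allow a small error. The next theorem allows a small error.

\begin{theorem}\label{thm:planes}
Suppose that every $u_i$ lies on a great circle all of whose points are within distance $\delta$ of $\{\pm u_1,\dots,\pm u_r\}$. Then $\Gamma\le37\sqrt\delta$ for every teacher.
\end{theorem}
\begin{proof}See Section \ref{pf:planes}.\end{proof}

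\begin{example}
Start from any set of lines. For each line, choose a plane containing it and add $O(\eps^{-2})$ equally spaced lines in that plane. This does not increase $L^\star$. By Theorem \ref{thm:planes}, for every teacher and in every dimension, each local optimum of the new PNN has loss at most $\eps$ above the optimal loss of the original one.
\end{example}

\section{Population Risk Landscapes of Random PNNs}
In this section $u_1,\dots,u_r$ are independent and uniform on the unit sphere. The teacher is arbitrary, but it does not depend on the lines.

\subsection{The Threshold for Global Optimality}
\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. Fix $\eps\in(0,1/2)$. Let $d\to\infty$, with $r$ and the teacher depending on $d$, and suppose that $\kappa\sqrt d/\log d\to\infty$. Let $r_c$ be given by \eqref{eq:rc}.
\begin{itemize}
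\item[(a)] If $(1+\eps)r_c\le r\le\exp(c_0\kappa^2d)$, then with high probability $\Gamma=0$. That is, for every neuron-to-line mapping, every local optimum is global and computes $h^\star$. Moreover, no local optimum has a mixed line.
\item[(b)] If $\eps r_c\le r\le(1-\eps)r_c$, then with high probability, for every mapping, at least $2^{c(\eps)r}$ regions contain a bad local optimum, where $c(\eps)>0$.
\item[(c)] If $\kappa\le1/C_0$ and $r\ge\exp(C_0\kappa^2d)$, and every line has at least two neurons, then there is a teacher of imbalance $\kappa$ for which a bad local optimum exists with high probability.
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{pf:main}.\end{proof}

\begin{example}
Let the teacher have $k^*=o(d/\log^2d)$ weight vectors of equal length, whose directions are either orthogonal or independent and uniform. Then $\kappa=(1+o(1))/\sqrt{k^*}$, with high probability in the second case, so $r_c\approx1.709\sqrt{dk^*}$. Part (a) covers every polynomially large $r\ge(1+\eps)r_c$. This includes the scaling $r=\gamma d$ studied in \cite{pnn}, as well as networks with $r=o(d)$ lines.
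\end{example}

\subsection{The Worst Local Optimum for an Arbitrary Teacher}
We now drop the assumptions on $\kappa$ and $r$.

\begin{theorem}\label{thm:gap}
Let $d,r\ge2$ and $m=\min(r,d)$. For every teacher,
\[
\EE\,\Gamma\le C\min\left\{\frac{\log r}{m},\ m^{-1/6},\ (\log r)^{-1/7}\right\}.
\]
Conversely, if $\kappa=0$ and $r\le cd$, then $\EE\,\Gamma\ge c/r$.
\end{theorem}
\begin{proof}See Section \ref{pf:gap}.\end{proof}

The first bound is tight up to the logarithm when $r\le cd$. The third does not involve $d$, and it covers networks large enough for $L^\star$ to be close to zero. The lower bound also shows that Theorem \ref{thm:main}(a) needs some assumption on $\kappa$.

\section{Conclusion and Future Work}
For a teacher with a sufficiently large linear part, a random PNN has no bad local optima over a wide range of sizes, and we have located the start of this range exactly. For any teacher, all local optima of a large random PNN are nearly global. Several questions remain open. Theorem \ref{thm:main} does not cover $\kappa=O(\log d/\sqrt d)$, which includes random teachers of width proportional to $d$. We do not know whether the upper end of the window is a sharp threshold, and we do not claim that the exponents $1/6$ and $1/7$ are optimal. We have also not studied convergence rates or the empirical risk.

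\section{Proofs}
\subsection{Preliminary Lemmas}
Put $\alpha=1-2/\pi$ and $\chi=\psi-2/\pi$. Since $\psi'(t)=\frac2\pi\arcsin t$, the function $\psi$ is $1$-Lipschitz and $\chi$ is a power series in $t^2$ with non-negative coefficients. As $\chi(0)=0$ and $\chi(1)=\alpha$, we have $0\le\chi(t)\le\alpha t^2$. We write
\[
Q=\sum_iq_i,\qquad\tau=-G(0)=\frac2\pi(1-Q),\qquad\xi_i=u_i\cdot w_0 .
\]
Then
\begin{equation}\label{eq:G}
G(u_i)=-\tau+S_i-B_i,\qquad S_i=\sum_lq_l\chi(u_i\cdot u_l)\ge\alpha q_i,\qquad B_i=\sum_jq_j^*\chi(u_i\cdot v_j)\ge0 .
\end{equation}

\begin{lemma}\label{lem:energy}
If $W$ satisfies condition (i) of Lemma \ref{lem:local}, then $\langle h-y,h\rangle=0$, $L(W)\le1/2$ and $Q\le2$. Moreover,
\begin{align}
L(W)&\le\|f-y\|^2-2\langle h-y,f\rangle\quad\text{for every }f\in L^2,\label{eq:compare}\\
\alpha\|q\|^2+\|Up\|^2&\le2\tau_++2\max_iB_i+\sum_i|\xi_i|q_i .\label{eq:energy}
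\end{align}
The coefficients of $h^\star$, as a non-negative combination of the $\phi_{\pm u_i}$, also sum to at most $2$.
\end{lemma}
\begin{proof}
Multiply (i) by $|\omega_j|$ and sum over the neurons. By \eqref{eq:corr},
\[
4\langle h-y,h\rangle=\sum_iq_iG(u_i)+\|Up\|^2-\xi\cdot p=0 .
\]
Hence $\|h\|^2+L(W)=\|y\|^2\le1/2$. Since $Q/\sqrt{2\pi}=\EE h\le\|h\|$, we get $Q\le\sqrt\pi<2$. The same argument applies to $h^\star$, because $\langle h^\star-y,h^\star\rangle=0$. Substituting \eqref{eq:G} in the last display gives \eqref{eq:energy}. Expanding $\|(f-h)+(h-y)\|^2$ gives \eqref{eq:compare}.
\end{proof}

For a nonempty set $J$ of lines, let $U_J$ be the matrix with columns $(u_i)_{i\in J}$, and define
\[
D_J=\|U_J\|^2/|J|,\qquad E_J=2D_J+\sqrt{D_J}\,\|Up\| .
\]

\begin{lemma}\label{lem:avg}
If $Q\le2$ and every line satisfies \eqref{eq:dich}, then
\[
\tau-E_J\le\frac1{|J|}\sum_{i\in J}|\xi_i|\le|\tau|+E_J .
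\]
\end{lemma}
\begin{proof}
Both cases of \eqref{eq:dich} give $-G(u_i)\le|u_i\cdot z|\le|G(u_i)|$. Hence $\tau-S_i\le|u_i\cdot z|\le|\tau|+S_i+B_i$. For a unit vector $e$, the average of $(u_i\cdot e)^2$ over $J$ is at most $D_J$. So the average of $S_i+B_i$ is at most $3\alpha D_J\le2D_J$. Finally, $|u_i\cdot z|$ and $|\xi_i|$ differ by at most $|u_i\cdot Up|$, whose average is at most $\sqrt{D_J}\|Up\|$.
\end{proof}

Next we measure how far a point $a$ of the unit ball is from satisfying \eqref{eq:dich}:
\[
\Delta(a)=\min\Big\{\big(|a\cdot z|-G(a)\big)_+,\ \big|G(a)+|a\cdot z|\big|\Big\}.
\]
Let $\mu$ be the measure with mass $q_i$ at $u_i$ and mass $q_j^*$ at $v_j$. Then
\begin{equation}\label{eq:lip}
|\Delta(a)-\Delta(a')|\le|G(a)-G(a')|+|(a-a')\cdot z|\le2\int|(a-a')\cdot e|\,d\mu(e).
\end{equation}
If $Q\le2$, then $\mu$ has mass at most $3$, and so $\Delta$ is $6$-Lipschitz.

\begin{lemma}\label{lem:prop}
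Let $Q\le2$ and $0<\eps\le1$. Suppose that $\Delta\le\eps$ on the segment $[0,a]$, or that $\|a\|=1$ and $\Delta\le\eps$ on a great circle through $a$. Then $|a\cdot z|-G(a)\le15\sqrt\eps$.
\end{lemma}
\begin{proof}
Put $H(b)=G(b)+|b\cdot z|$. At each point $b$ of the segment or circle,
\[
\text{(I)}\quad H(b)\ge2|b\cdot z|-\eps\qquad\text{or}\qquad\text{(II)}\quad|H(b)|\le\eps .
\]
In particular $H(b)\ge-\eps$. Both conditions are closed, and they exclude each other where $|b\cdot z|>\eps$. Hence on a connected subset where $|b\cdot z|>\eps$, one of them holds throughout.

If (I) holds at $a$, we are done. Otherwise, since $|a\cdot z|-G(a)\le2|a\cdot z|+\eps$, it suffices to show $|a\cdot z|\le7\sqrt\eps$. We may assume that $|a\cdot z|>2\sqrt\eps$.

On the segment, (II) propagates from $a$ to $\sqrt\eps\,a$. Using $0\le\chi(t)\le\alpha t^2$ and $G(0)=H(0)\ge-\eps$, we get
\[
\eps-\sqrt\eps\,|a\cdot z|\ge G(\sqrt\eps\,a)\ge G(0)-\alpha\eps\ge-2\eps .
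\]
Thus $|a\cdot z|\le3\sqrt\eps$.

On the circle, choose an arc-length parametrization with $b(\theta)\cdot z=R\sin\theta$, where $R\ge|a\cdot z|$. The set where $|b\cdot z|>\eps$ consists of two antipodal arcs. As $H$ is even, (II) holds on both. These arcs contain $b(\pm\sqrt\eps)$, because $\sin\sqrt\eps\ge\sqrt\eps/2$. Also $G(b(0))\ge-\eps$. Therefore
\[
G(b(\sqrt\eps))+G(b(-\sqrt\eps))-2G(b(0))\le-R\sqrt\eps+4\eps .
\]
For a unit vector $e$, the function $t(\theta)=b(\theta)\cdot e$ satisfies $t''=-t$ and $t'^2\le1-t^2$. The function $\psi(t(\theta))$ is $C^1$, and wherever $|t|<1$ its second derivative is
\[
\frac2\pi\left(\frac{t'^2}{\sqrt{1-t^2}}-t\arcsin t\right)\in[-1,1].
\]
So $G(b(\theta))$ has a $3$-Lipschitz derivative, and the second difference above is at least $-3\eps$. This gives $R\le7\sqrt\eps$.
\end{proof}

For random lines we use two standard facts. First, if $u$ is uniform on the sphere and $e$ is a unit vector, then $\PP(|u\cdot e|\ge t)\le2e^{-dt^2/2}$ \cite{ball}. Second, if a matrix has $N\le n$ independent columns, each uniform on the unit sphere of $\R^n$, then with probability at least $1-2e^{-ct^2}$,
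\begin{equation}\label{eq:sv}
\text{all its singular values are within }(C\sqrt N+t)/\sqrt n\text{ of }1
\end{equation}
\cite[Theorem 5.58]{vershynin}. Write $w_0=\kappa\hat w$ with $\|\hat w\|=1$, and put
\[
\sigma=\kappa/\sqrt d,\qquad X_i=\sqrt d\,u_i\cdot\hat w,\qquad\beta=8\log r/d .
\]
Thus $\xi_i=\sigma X_i$. The $X_i$ are independent, with density proportional to $(1-x^2/d)^{(d-3)/2}$. They converge in law to a standard Gaussian as $d\to\infty$, and $\EE X_i^4\le3$.

\begin{lemma}\label{lem:random}
\begin{itemize}
\item[(i)] With probability at least $1-C/r$, we have $B_i\le\beta$, $X_i^2/d\le\beta$ and $(u_i\cdot u_l)^2\le\beta$ for all $i\ne l$.
\item[(ii)] Let $P$ be a fixed orthogonal projection of rank at most $d/2$. Let $J$ be a set of at most $d/2$ indices that is determined by $Pu_1,\dots,Pu_r$. With probability at least $1-2e^{-cd}$, we have $\|(I-P)U_J\|\le C$. For $P=\hat w\hat w^t$, this implies $D_J\le\max_{i\in J}X_i^2/d+C/|J|$.
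\end{itemize}
\end{lemma}
\begin{proof}
The tail bound gives $\EE\exp(d(u\cdot e)^2/4)\le3$. By Jensen's inequality, $\EE\exp(dB_i/4)\le3$ too. Markov's inequality, the tail bound and a union bound give (i). Given the $Pu_i$, the vectors $(I-P)u_i$ have norm at most one and independent uniform directions in $\ker P$. So (ii) follows from \eqref{eq:sv} and $\|U_J\|^2\le\|PU_J\|^2+\|(I-P)U_J\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}\label{pf:local}
On the closed orthant with signs $(s_j)$, the loss is a convex quadratic function of the $|\omega_j|$. By \eqref{eq:corr}, its partial derivatives are $\frac12(G(u_{g(j)})+s_ju_{g(j)}\cdot z)$. The closed orthants containing $W$ cover a neighborhood of $W$. Hence $W$ is a local optimum exactly when it minimizes $L$ on each of them, and the optimality conditions for this are (i) and (ii). Every line has a neuron, so \eqref{eq:dich} follows.

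For \eqref{eq:gap}, take $f=h^\star$ in \eqref{eq:compare}. By \eqref{eq:corr}, $-2\langle h-y,\phi_{\pm u_i}\rangle\le\frac12(|u_i\cdot z|-G(u_i))$, and the coefficients of $h^\star$ sum to at most $2$. This gives the inequality. The equality follows from \eqref{eq:dich}.

\subsection{Proof of Theorem \ref{thm:sign}}\label{pf:sign}
(a) On a mixed line, condition (i) gives $G(u_i)=u_i\cdot z=0$. So $z\perp V$ and no line is blocked. Now apply \eqref{eq:gap}.

(b) Let $s_i=0$ on mixed lines, and let $s_i$ be the common sign on the other lines. Put $\Sigma=\operatorname{diag}(s)$ and $\Psi=(\psi(u_i\cdot u_l))_{i,l}$. The matrix $\Psi$ is the Gram matrix of the functions $|u_i\cdot x|$. These are linearly independent, because they fail to be differentiable on distinct hyperplanes. So $\Psi$ and $M=I+U\Sigma\Psi^{-1}\Sigma U^t$ are positive definite.

Say $u_1\notin V$. The compression of $M$ to $V^\perp$ is invertible. Hence for $\eta>0$ there are a nonzero $\tilde z\in V^\perp$ and a vector $b$ supported on the mixed lines, both proportional to $\eta$, with $M\tilde z=\eta s_1u_1+Ub$. With $e_1$ the first standard basis vector of $\R^r$, define
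\[
a=\Psi^{-1}\Sigma U^t\tilde z,\qquad q^*=q+a,\qquad p^*=p+\Sigma a-\eta s_1e_1-b .
\]
For small $\eta$ we have $|p_i^*|\le q_i^*$ for all $i$. Indeed, $|p_i|<q_i$ on mixed lines, $p_1^*=s_1(q_1^*-\eta)$, and $p_i^*=s_iq_i^*$ on the remaining lines.

Take the teacher with weights $\pm\frac12(q_i^*\pm p_i^*)u_i$. The PNN can represent it. For this teacher, $z=U(p-p^*)=\tilde z$ and $G(u_i)=-(\Psi a)_i=-s_iu_i\cdot z$. Since $z\perp V$, condition (i) holds on every line. Condition (ii) is vacuous, and neither condition depends on the normalization. So $W$ is a local optimum, and $L(W)\ge\|z\|^2/4>0$.

\subsection{Proof of Theorem \ref{thm:planes}}\label{pf:planes}
Since $\Gamma\le1/2$, we may assume $6\delta\le1$. At a local optimum, $\Delta$ vanishes at every $\pm u_i$ and is $6$-Lipschitz. Thus $\Delta\le6\delta$ on the given circles. Lemma \ref{lem:prop} and \eqref{eq:gap} give $\Gamma\le15\sqrt{6\delta}\le37\sqrt\delta$.

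\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Note that $r_c=(1+\alpha)\sqrt{\pi/2}/\sigma$. The assumption on $\kappa$ says that $\log d/d=o(\sigma)$, so $\sqrt d\le r_c=o(d/\log d)$. By passing to subsequences, we may assume in (a) and (b) that $r/r_c\to\theta\in(0,\infty]$. We work on the event of Lemma \ref{lem:random}(i).

For (a), it suffices to prove that every local optimum satisfies
\begin{equation}\label{eq:goal}
\tau<-\beta .
\end{equation}
Then $G(u_i)>0$ for all $i$ by \eqref{eq:G}, so no line is blocked or mixed. By \eqref{eq:gap}, $L(W)=L^\star$, and $h=h^\star$ by uniqueness of the projection.

\paragraph{Part (a) when $\theta=\infty$.}
Let $\ell=\log(r\sigma)\to\infty$ and $t=\sigma\sqrt\ell$, so that $\sigma=o(t)$. Let $N=\lceil1/\sigma\rceil$. We have $\ell\le c_0\kappa^2d$, which gives $\ell/d\le\sqrt{c_0}\,t$. As $\log r\le\ell+\log d$, it follows that $\beta\le(8\sqrt{c_0}+o(1))t$.

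If $c_0$ is small, integrating the density of $X_i$ over $[\sqrt\ell,\sqrt\ell+1]$ gives $\PP(|X_i|\ge\sqrt\ell)\ge e^{-3\ell/4}$ for large $d$. Also $re^{-3\ell/4}=e^{\ell/4}/\sigma\gg N$. So with high probability there are sets $J_0,J_1$ of size $N$, determined by the $X_i$, with
\[
|\xi_i|\le\sigma\ \text{ on }J_0,\qquad|\xi_i|\ge t\ \text{ on }J_1 .
\]
By Lemma \ref{lem:random}(ii), with high probability both sets satisfy $D_J\le\beta+C\sigma\le\eta t$, where $\eta=9\sqrt{c_0}$. By the Cauchy--Schwarz inequality and the tail bound,
\[
\EE\sum_i\xi_i^2\one\{|\xi_i|>2t\}\le\sqrt6\,r\sigma^2e^{-\ell}=\sqrt6\,\sigma=o(t).
\]
So with high probability this sum is at most $t$.

On these events, consider any local optimum. Splitting according to whether $|\xi_i|\le2t$ gives
\[
\sum_i|\xi_i|q_i\le4t+\sqrt t\,\|q\|\le5t+\alpha\|q\|^2 .
\]
For small $c_0$ we have $\beta\le t/2$, and \eqref{eq:energy} yields $\|Up\|^2\le2\tau_++6t$. Hence, for $J=J_0,J_1$ and small $c_0$,
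\[
E_J\le2\eta t+\sqrt{\eta t(2\tau_++6t)}\le(t+\tau_+)/10 .
\]
Lemma \ref{lem:avg} for $J_0$ gives $\tau\le\sigma+(t+\tau_+)/10$. So $\tau\le t/8$ for large $d$, and then $E_{J_1}\le t/8$. Lemma \ref{lem:avg} for $J_1$ now gives $|\tau|\ge7t/8$. Therefore $\tau\le-7t/8<-\beta$, which is \eqref{eq:goal}.

\paragraph{Estimates when $\theta<\infty$.}
Here $r=o(d/\log d)$, so $r\beta\to0$. By \eqref{eq:sv} and the law of large numbers, with high probability
\begin{equation}\label{eq:lln}
\|U^tU-I\|=o(1),\qquad\|\xi\|^2=O(1/r),\qquad\|\xi\|_1=\sqrt{2/\pi}\,r\sigma+o(1)=(1+\alpha)\theta+o(1).
\end{equation}
The functions $x\mapsto\frac1r\sum_i|X_i|\one\{|X_i|\le x\}$ converge in probability to $\sqrt{2/\pi}\,(1-e^{-x^2/2})$. The convergence is uniform on $[0,\infty]$, since the functions are monotone and the limit is continuous. We have $1-e^{-x^2/2}\le\frac{x^2/2}{1+x^2/4}\le x/2$ and $\sqrt{2/\pi}<4/5$. So with high probability
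\begin{equation}\label{eq:trunc}
\sum_i|\xi_i|\one\{|\xi_i|\le x\}\le\tfrac25rx+o(1)\qquad\text{uniformly in }x\ge0 .
\end{equation}
We work on these events. All error terms below are uniform in $W$ and in the mapping.

Call $W$ \emph{semi-stationary} if it satisfies condition (i) of Lemma \ref{lem:local} and $G(u_i)\ge-|u_i\cdot z|$ for every $i$. Local optima are semi-stationary. At a semi-stationary point, $Q\le2$, and we can write
\begin{equation}\label{eq:decouple}
G(u_i)=-\tau+\alpha q_i+\rho_i,\qquad u_i\cdot z=p_i-\xi_i+\zeta_i,
\end{equation}
where $|\rho_i|\le\beta$ by \eqref{eq:G}, and $\zeta=(U^tU-I)p$. Put $\delta_i=\beta+|\zeta_i|$. The inequality $G(u_i)\ge-|u_i\cdot z|$ gives
\begin{equation}\label{eq:weak}
(1+\alpha)q_i\ge\tau-|\xi_i|-\delta_i .
\end{equation}
Summing over $i$, we get $r\tau\le O(1)+\sqrt r\|q\|$. Then \eqref{eq:energy} and \eqref{eq:lln} give $\alpha\|q\|^2\le O(1/r)+O(\|q\|/\sqrt r)$. So $\|p\|\le\|q\|=O(1/\sqrt r)$, and
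\begin{equation}\label{eq:delta}
\|\delta\|_1\le r\beta+\sqrt r\,\|U^tU-I\|\,\|p\|=o(1).
\end{equation}

\paragraph{Part (a) when $1<\theta<\infty$.}
Suppose that a local optimum has $\tau\ge-\beta$. On a line that is not blocked, $G(u_i)\ge|u_i\cdot z|$ and \eqref{eq:decouple} give
\begin{equation}\label{eq:strong}
(1+\alpha)q_i\ge\tau+|\xi_i|-\delta_i .
\end{equation}
On a blocked line with common sign $s$, we have $p_i=sq_i$, and condition (i) reads
\begin{equation}\label{eq:single}
(1+\alpha)q_i=\tau+s\xi_i-\rho_i-s\zeta_i .
\end{equation}
If $s\xi_i\ge0$, then \eqref{eq:strong} holds again. If $s\xi_i<0$, then $q_i\ge0$ forces $|\xi_i|\le\tau+\delta_i$. Together with \eqref{eq:weak}, this shows that every line satisfies
\[
(1+\alpha)q_i\ge\tau+|\xi_i|-\delta_i-2|\xi_i|\one\{|\xi_i|\le\tau+\delta_i\}.
\]
If $\frac54\tau_+<|\xi_i|\le\tau+\delta_i$, then $|\xi_i|\le5\delta_i$. So \eqref{eq:trunc} and \eqref{eq:delta} give
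\[
2\sum_i|\xi_i|\one\{|\xi_i|\le\tau+\delta_i\}\le2\cdot\tfrac25r\cdot\tfrac54\tau_++o(1)=r\tau_++o(1).
\]
Summing over the lines and using $r(\tau-\tau_+)\ge-r\beta=-o(1)$, we obtain $(1+\alpha)Q\ge(1+\alpha)\theta-o(1)$. But $Q=1-\pi\tau/2\le1+o(1)$. This contradicts $\theta>1$ and proves \eqref{eq:goal}.

\paragraph{Part (b).}
Now $\eps\le\theta\le1-\eps$. Bad local optima lift to bad local optima, so we may take one neuron per line and identify $W$ with $p$. Let $\gamma=\eps^2/4$. For $s\in\{\pm1\}^r$, let $p$ minimize
\begin{equation}\label{eq:pen}
4L(p)+\frac{\gamma}{r^2}\,\#\{i:s_ip_i<0\}.
\end{equation}
A minimizer exists because this function is coercive and lower semicontinuous. The penalty does not change if we move a nonzero $p_i$ slightly, or move a zero $p_i$ in the direction $s_i$. So $p$ is semi-stationary.

We first show that $p$ is a local optimum of $L$. Equation \eqref{eq:single} holds whenever $p_i\ne0$, with the sign of $p_i$. Hence for all $i$,
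\begin{equation}\label{eq:upper}
(1+\alpha)q_i\le\tau_++|\xi_i|+\delta_i .
\end{equation}
Summing \eqref{eq:weak} gives $r\tau\le3(1+\alpha)+o(1)\le5$, so $Q\ge1-o(1)$. Summing \eqref{eq:upper} then gives $r\tau\ge(1+\alpha)(1-\theta)-o(1)$. If some $p_i$ were zero, \eqref{eq:decouple} would give $G(u_i)\le-\eps/r$. Changing that $p_i$ to $\pm x$, with $x\ge0$, changes $4L$ by $2x(G(u_i)\pm u_i\cdot z)+2x^2$. For a suitable sign and $x=\eps/(2r)$, this is at most $-\eps^2/(2r^2)<-\gamma/r^2$, which contradicts minimality in \eqref{eq:pen}. So no $p_i$ is zero. The penalty is then constant near $p$, and $p$ is a local optimum.

Next we control the signs of $p$. By \eqref{eq:split}, replacing $p_i$ by $-p_i$ changes $4L$ by
\begin{equation}\label{eq:flip}
\|z-2p_iu_i\|^2-\|z\|^2=4p_i(\xi_i-\zeta_i).
\end{equation}
Let $\eta=\gamma/100$ and $A=\{i:\eta\le r|\xi_i|\le2\eta\}$. With high probability $|A|\ge ar$, where $a>0$ depends only on $\eps$. By \eqref{eq:delta}, all but $o(r)$ indices $i\in A$ have $\delta_i<\eta/r$. For such an index, \eqref{eq:upper} gives $q_i\le8/r$. So \eqref{eq:flip} has absolute value at most $96\eta/r^2<\gamma/r^2$, and minimality in \eqref{eq:pen} forces $p_i$ to have sign $s_i$. If in addition $s_i\xi_i<0$, then \eqref{eq:flip} is negative, and $p$ is not a global optimum.

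Fix $s$ outside $A$. At least $2^{|A|-1}$ choices of $s$ on $A$ have $s_i\xi_i<0$ on at least half of $A$. Each of them gives a bad local optimum whose signs agree with $s$ on all but $o(r)$ elements of $A$. A given region therefore arises from at most $2^{o(r)}$ choices. So at least $2^{ar/2}$ regions contain a bad local optimum.

\paragraph{Part (c).}
Fix a unit vector $v$ and a number $t\in[\kappa,1/4]$, to be chosen below. Let $\nu$ be the uniform probability measure on the band $\{u:\|u\|=1,\ t\le|u\cdot v|\le2t\}$. For a finite positive measure $\lambda$ on the sphere, put $f_\lambda(x)=\int|u\cdot x|\,d\lambda(u)$. For $a=a_1v+a_\perp$ with $a_\perp\perp v$, put $N(a)^2=t^2a_1^2+\|a_\perp\|^2/d$. Under $\nu$, the direction of the component of $u$ orthogonal to $v$ is uniform and independent of $u\cdot v$. Hence
\[
\int(u\cdot a)^2d\nu\ge\tfrac34N(a)^2,\qquad\int(u\cdot a)^4d\nu\le CN(a)^4 .
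\]
For unit vectors $u,a$ and the monic Hermite polynomials $H_n$ with $n=2,4$, we have $\EE[|u\cdot x|H_n(a\cdot x)]=\pm\sqrt{2/\pi}\,(u\cdot a)^n$. So if $\|f_\lambda-f_\nu\|\le3d^{-3}$, then the second and fourth moments of $u\cdot a$ under $\lambda$ and under $\nu$ differ by $O(d^{-3})$. This is $o(N(a)^4)$, because $N(a)^2\ge1/d$ for unit $a$ and large $d$. H\"older's inequality then gives
\[
f_\lambda(a)\ge\Big(\int(u\cdot a)^2d\lambda\Big)^{3/2}\Big(\int(u\cdot a)^4d\lambda\Big)^{-1/2}\ge c_1N(a)
\]
for an absolute constant $c_1\in(0,1]$. Choose $t=2\kappa/c_1$, which is allowed if $C_0$ is large. Let $K$ be the ellipsoid with support function $c_1N$. It contains $\kappa v$ in its interior. If $\lambda$ has finitely many atoms $e_l$ with masses $\lambda_l$, then $f_\lambda$ is the support function of $\sum_l\lambda_l[-e_l,e_l]$. We have thus shown that
\begin{equation}\label{eq:zono}
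\|f_\lambda-f_\nu\|\le3d^{-3}\quad\Longrightarrow\quad K\subseteq\sum_l\lambda_l[-e_l,e_l].
\end{equation}

The empirical measure $\lambda$ of $n$ independent samples from $\nu$ satisfies $\EE\|f_\lambda-f_\nu\|^2\le1/n$. So we can fix $f^*=\sum_jq_j^*|v_j\cdot x|$ with $\sum_jq_j^*=1$ and $\|f^*-f_\nu\|\le d^{-3}$. By \eqref{eq:zono}, every $w_0\in K$ equals $\sum_jp_j^*v_j$ with $|p_j^*|\le q_j^*$. Then $y=\frac12(f^*+w_0\cdot x)$ is a normalized teacher, with weights $\pm\frac12(q_j^*\pm p_j^*)v_j$ and imbalance $\|w_0\|$.

The band has probability at least $e^{-3t^2d}$ for large $d$, and $t^2d\gg\log d$. If $C_0$ is large, then with high probability at least $d^7$ of the $u_i$ fall in the band, and their empirical measure satisfies $\|f_\lambda-f_\nu\|\le d^{-3}$. Let $\bar q$ minimize $\|f_q-f^*\|$ over $q\ge0$. It is unique, since the functions $|u_i\cdot x|$ are linearly independent, and it satisfies $\|f_{\bar q}-f_\nu\|\le3d^{-3}$. By \eqref{eq:zono}, every $w_0\in K$ equals $Up$ for some $p$ with $|p_i|\le\bar q_i$. With two neurons per line, both terms of \eqref{eq:split} can therefore be minimized at once. So every global optimum has $q=\bar q$ and $Up=w_0$.

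The random set $Z=\{\sum_is_i\bar q_iu_i:s\in\{\pm1\}^r\}$ has at most $2^r$ points and does not depend on $w_0$. Hence only countably many vectors belong to $Z$ with positive probability. As $K$ contains uncountably many vectors of norm $\kappa$, we can fix one, $w_0$, with $\PP(w_0\in Z)=0$. For the corresponding teacher, take a best network with one neuron per line, and lift it. The result is a local optimum with $|p_i|=q_i$ for all $i$. It could be global only if $w_0\in Z$, so with high probability it is bad. This completes the proof.

\subsection{Proof of Theorem \ref{thm:gap}}\label{pf:gap}
Recall that $\Gamma\le1/2$. For the first two bounds we may therefore assume that $m$ is large, and ignore events of probability $C/m$.

\paragraph{The bound $\log r/m$.}
With probability $1-C/m$, the event of Lemma \ref{lem:random}(i) holds and there are sets $J_0,J_1$ of size $\lceil m/10\rceil$, with $|X_i|\le1/2$ on $J_0$ and $1\le|X_i|\le2$ on $J_1$. By Lemma \ref{lem:random}(ii), we may assume that both satisfy $D_J\le D:=C/m$.

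At a local optimum, \eqref{eq:gap} and \eqref{eq:G} give $L(W)-L^\star\le2(\tau_++\beta)$. So it suffices to bound $\tau$ when $\tau>0$. Put $E=2D+\sqrt D\|Up\|$. Lemma \ref{lem:avg} gives $\tau\le\sigma/2+E$ and $\sigma\le\tau+E$. Hence $\tau\le3E$ and $\sigma\le4E$. Since $|\xi_i|\le\sigma\sqrt{8\log r}$, inequality \eqref{eq:energy} gives $\|Up\|^2\le2\beta+CE\sqrt{\log r}$. Thus
\[
E\le2D+\sqrt{2D\beta}+\big(CDE\sqrt{\log r}\big)^{1/2}.
\]
It follows that $E\le C(D\sqrt{\log r}+\beta)\le C\log r/m$.

\paragraph{The bound $m^{-1/6}$.}
Put $\eps=m^{-1/3}$, $n=\lceil m^{1/6}\rceil$ and $N=\lceil m^{2/3}\rceil$.

\emph{Step 1: reduction to $n$ dimensions.} We use Maurey's sampling argument \cite{pisier}. Draw $n$ of the $v_j$ independently with probabilities $q_j^*$, and let $y_n$ be the average of the corresponding $\phi_{v_j}$. Then $\EE\|y-y_n\|^2\le1/(2n)$. Fix an outcome that satisfies this bound, and an $n$-dimensional subspace $T$ containing the sampled vectors. Let $P$ be the projection on $T$.

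Let $O$ be uniform among the orthogonal maps that fix $T$ pointwise, and put $(\Pi f)(x)=\EE_Of(Ox)$. Then $\Pi$ is an orthogonal projection in $L^2$ that fixes $y_n$. Hence
\begin{equation}\label{eq:sym}
\|\Pi h^\star-y\|^2=\|\Pi(h^\star-y)\|^2+\|y-\Pi y\|^2\le L^\star+\frac1{2n}.
\end{equation}

\emph{Step 2: the projected lines fill a ball.} The vector $Pu_i$ has density proportional to $(1-\|a\|^2)^{(d-n-2)/2}$ on the unit ball of $T$. Define $\rho$ by $\PP(\|Pu_i\|>\rho)=1/(rm)$, and let $\mathcal B$ be the closed ball of radius $\rho$ in $T$. With probability at least $1-1/m$, all $Pu_i$ lie in $\mathcal B$. Fix an $\eps$-net of $\mathcal B$ with at most $(3/\eps)^n$ points. We claim that with probability $1-C/m$, every net point $a$ has a set $J(a)$ of $N$ indices with $\|Pu_i-a\|\le4\eps$.

If $\rho\le2\eps$, any $N$ indices will do. Otherwise, the set of points within $3\eps$ of $a$ contains a ball of radius $\eps$ whose points have norm at most $\rho-\eps$. Since $1-(\rho-\eps)^2\ge(1+\eps^2)(1-\rho^2)$, the density on this ball is at least $(1+\eps^2)^{(d-n-2)/2}$ times the density anywhere outside $\mathcal B$. Comparing volumes, the expected number of $Pu_i$ in this ball is at least
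\[
\eps^n(1+\eps^2)^{(d-n-2)/2}/m\ge\exp(cm^{1/3}).
\]
Chernoff's bound and a union bound over the $\exp(O(m^{1/6}\log m))$ net points prove the claim.

Choose the sets $J(a)$ as functions of the $Pu_i$. By Lemma \ref{lem:random}(ii) and another union bound, we may assume that $\|(I-P)U_{J(a)}\|\le C$ for all net points. Then, for every unit vector $e$,
\begin{equation}\label{eq:close}
\frac1N\sum_{i\in J(a)}|(u_i-a)\cdot e|\le4\eps+\frac C{\sqrt N}\le C\eps .
\end{equation}

\emph{Step 3: comparison.} Let $W$ be any local optimum, so that $\Delta(u_i)=0$ for all $i$. Apply \eqref{eq:lip} with $a'=u_i$ and average over $J(a)$. By \eqref{eq:close}, $\Delta(a)\le C\eps$ at every net point, and hence on all of $\mathcal B$. Lemma \ref{lem:prop} gives $G(a)-|a\cdot z|\ge-C\sqrt\eps$ for every $a\in\mathcal B$.

Let $u=\pm u_i$. For every unit vector $e$ we have $\EE_O|(Ou-Pu)\cdot e|\le(d-n)^{-1/2}$. By \eqref{eq:corr} and \eqref{eq:lip},
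\[
4\langle h-y,\Pi\phi_u\rangle=\EE_O[G(Ou)+Ou\cdot z]\ge G(Pu)+Pu\cdot z-\frac6{\sqrt{d-n}}\ge-C\sqrt\eps .
\]
The coefficients of $h^\star$ are non-negative and sum to at most $2$, so $\langle h-y,\Pi h^\star\rangle\ge-C\sqrt\eps$. Taking $f=\Pi h^\star$ in \eqref{eq:compare} and using \eqref{eq:sym}, we get $L(W)-L^\star\le1/(2n)+C\sqrt\eps\le Cm^{-1/6}$.

\paragraph{The bound $(\log r)^{-1/7}$.}
We may assume that $r$ is large. If $d\ge(\log r)^{6/7}$, the previous bound suffices. Otherwise, let $\delta=1/\log r$. The sphere is covered by at most $(3/\delta)^d=r^{o(1)}$ congruent caps of radius $\delta$, so each cap has probability at least $r^{-o(1)}$. With probability at least $1-1/r$, each cap contains some $u_i$. Theorem \ref{thm:planes} then applies with $2\delta$ and gives $\Gamma\le C(\log r)^{-1/2}$.

\paragraph{The lower bound.}
Let $\kappa=0$ and $r\le cd$. By \eqref{eq:sv}, with probability at least $1/2$ we have $\|Up\|\ge\|p\|/2$ for all $p$. Let $W$ be a best network with one neuron per line. Since $w_0=0$ and $\psi\ge2/\pi$, we have $\langle y,\phi_{u_1}\rangle\ge1/(2\pi)$. Comparing $h$ with the best multiple of $\phi_{u_1}$ gives
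\[
Q^2/2\ge\|h\|^2=\|y\|^2-L(W)\ge1/(2\pi^2).
\]
The function $f_q/2$ lies in the cone generated by the $\phi_{\pm u_i}$. By \eqref{eq:split}, its loss is $L(W)-\|Up\|^2/4$. As $|p_i|=q_i$, we conclude that
\[
\Gamma\ge\frac{\|Up\|^2}4\ge\frac{Q^2}{16r}\ge\frac1{16\pi^2r}.
\]
This completes the proof.

\end{document}
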